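**線形計画問題に対する乗法的罰金関数法の多項式性の短い証明**

Claude

*Autonomous unpublished manuscript*

実行可能領域が有界で内点をもち、最適値が 0 である線形計画問題を考える。乗法的罰金関数の 1 反復あたりの減少に関する今井の定理を、一つのべき級数展開と Cauchy–Schwarz の不等式から導く。

# A Short Proof of the Polynomiality of the Multiplicative Penalty Function Method for Linear Programming

This note gives a short, self-contained proof of Imai's theorem on the decrease of the multiplicative penalty function under a damped Newton step. As in that theorem, the linear program has $m$ inequality constraints, a bounded feasible region with nonempty interior, and optimal value zero. One power series supplies the gradient, the Hessian and the bound on the remainder. The proof gives Imai's factor $1-\frac{1}{16m(m+2)^2}$ for his step length, and the factor $15/16$ for a longer explicit step. Neither step needs a line search.

## 1. Introduction

The method of Iri and Imai [1] solves a linear program by applying Newton's method to a multiplicative penalty function $F$. Zhang and Shi [2] obtained its global linear convergence under exact line search. Imai [3] dispensed with the line search. He proved that a step of normalized length $K$, with $K^2\le 1/(16m(m+2))$, multiplies $F$ by at most $1-K+4m(m+2)^2K^2$. This leads to $O(m^4L)$ iterations for an input of size $L$. Iri [4] later gave another polynomiality proof, which den Hertog, Roos and Terlaky [5] recast, and Sturm and Zhang [6] showed that $O(mL)$ iterations suffice.

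The proof in [3] writes the Taylor remainder as a double integral and controls the Hessian at every point of the step. It quotes two results without proof: a two-sided comparison of the Hessian with an auxiliary matrix, from [2], and a lower bound on the rate of descent, from [1].

This note proves the bound $1-K+4K^2$ for $K^2\le 1/32$, under the same assumptions. This contains Imai's theorem. The idea is to expand $F$ in the power sums of the relative changes of the slacks, measured against the relative change of the objective. The $k$-th power sum is bounded by the $k$-th power of the Hessian norm of the step, so a geometric series bounds the whole remainder. The proof needs no matrix comparison, integral estimate, Hessian at a second point, formula for the Newton direction, or duality. The descent bound is proved here in a few lines.

Several ingredients are due to others. The strict convexity of $F$ is from [1] (see also [7]). Lemma 3.2 is also from [1], as is, to my recollection, the idea of testing the Newton equation against the direction to an optimum. Dividing the slacks by the objective is the projective change of coordinates that Bayer and Lagarias [8] used for Karmarkar's algorithm. Formula (1) is the classical generating function of the complete symmetric polynomials, and it is estimated by Cauchy's method of majorants. The contribution is the resulting proof of Lemma 3.1; the $O(mL)$ bound is not new. I did not have access to the full texts of [4–6], so the step-by-step comparison above is with [3] only.

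## 2. Preliminaries

Let $A\in\mathbf R^{m\times n}$ have rows $\boldsymbol a_i^{\mathrm T}$, and let $\boldsymbol b\in\mathbf R^m$ and $\boldsymbol c\in\mathbf R^n$. The problem is to minimize $\boldsymbol c^{\mathrm T}\boldsymbol x$ over $X=\{\boldsymbol x\mid A\boldsymbol x\ge\boldsymbol b\}$. The assumptions are those of [3]:

1) $X$ is bounded.
2) $\mathrm{Int}\,X\neq\emptyset$.
3) The optimal value is $0$.

The penalty function is

$$F(\boldsymbol x)=\frac{(\boldsymbol c^{\mathrm T}\boldsymbol x)^{m+1}}{\prod_{i=1}^m(\boldsymbol a_i^{\mathrm T}\boldsymbol x-b_i)}\qquad(\boldsymbol x\in\mathrm{Int}\,X).$$

As is implicit in [3], $\boldsymbol c\ne\boldsymbol 0$ and no constraint reads $0\ge0$. Thus $\mathrm{Int}\,X=\{\boldsymbol x\mid A\boldsymbol x>\boldsymbol b\}$, and $\boldsymbol c^{\mathrm T}\boldsymbol x>0$ on this set.

Fix $\boldsymbol x\in\mathrm{Int}\,X$ and put

$$\boldsymbol\eta=\frac{\nabla F(\boldsymbol x)}{F(\boldsymbol x)},\qquad H=\frac{\nabla^2F(\boldsymbol x)}{F(\boldsymbol x)}.$$

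Lemma 3.1 shows that $H$ is positive definite. Hence the Hessian norm and the Newton direction $\tilde{\boldsymbol\xi}$ are well defined by

$$\|\boldsymbol\xi\|_H=\sqrt{\boldsymbol\xi^{\mathrm T}H\boldsymbol\xi},\qquad H\tilde{\boldsymbol\xi}=-\boldsymbol\eta .$$

One iteration replaces $\boldsymbol x$ by $\boldsymbol x+t\tilde{\boldsymbol\xi}$ with a step length $t>0$.

## 3. Main Propositions

**Lemma 3.1.** $H$ is positive definite. If $\|\boldsymbol\xi\|_H<1/2$, then $\boldsymbol x+\boldsymbol\xi\in\mathrm{Int}\,X$ and

$$\frac{F(\boldsymbol x+\boldsymbol\xi)}{F(\boldsymbol x)}\le 1+\boldsymbol\eta^{\mathrm T}\boldsymbol\xi+\frac{\|\boldsymbol\xi\|_H^2}{1-2\|\boldsymbol\xi\|_H}.\quad\square$$

**Lemma 3.2.** (Iri, Imai [1]) $\|\tilde{\boldsymbol\xi}\|_H>1/\sqrt2$. $\square$

**Theorem 3.1.** Let $t,K>0$ satisfy

$$\frac12t^2\tilde{\boldsymbol\xi}^{\mathrm T}H\tilde{\boldsymbol\xi}=K^2,\qquad K^2\le\frac1{32}.$$

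Then $\boldsymbol x+t\tilde{\boldsymbol\xi}\in\mathrm{Int}\,X$ and

$$\frac{F(\boldsymbol x+t\tilde{\boldsymbol\xi})}{F(\boldsymbol x)}\le1-K+4K^2.\quad\square$$

Since $16m(m+2)\ge32$ and $4m(m+2)^2\ge4$, this implies Theorem 3.1 of [3] over its whole range of $K$.

**Corollary 3.1.** Fix $0<K\le1/8$, and take $t=\sqrt2K/\|\tilde{\boldsymbol\xi}\|_H$ at each iteration, starting from $\boldsymbol x^{(0)}\in\mathrm{Int}\,X$. Then all iterates lie in $\mathrm{Int}\,X$, and

$$\frac{F(\boldsymbol x^{(\nu+1)})}{F(\boldsymbol x^{(\nu)})}\le1-\frac K2 .$$

This factor is $1-\frac1{16m(m+2)^2}$ for $K=\frac1{8m(m+2)^2}$, and $\frac{15}{16}$ for $K=\frac18$.

If the data are integers of total size $L$ and $F(\boldsymbol x^{(0)})\le2^{O(mL)}$, these two choices yield an optimal vertex after $O(m^4L)$ and $O(mL)$ iterations, respectively, followed by the usual rounding. As in [3], iterations are counted in exact arithmetic. $\square$

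## 4. Proofs

To each $\boldsymbol\xi\in\mathbf R^n$ attach the numbers

$$u=\frac{\boldsymbol c^{\mathrm T}\boldsymbol\xi}{\boldsymbol c^{\mathrm T}\boldsymbol x},\qquad v_i=\frac{\boldsymbol a_i^{\mathrm T}\boldsymbol\xi}{\boldsymbol a_i^{\mathrm T}\boldsymbol x-b_i}-u,\qquad p_k=\sum_{i=1}^m v_i^k,\qquad r=\sqrt{p_1^2+p_2}.$$

The step $\boldsymbol\xi$ multiplies the objective by $w=1+u$ and the $i$-th slack by $w+v_i$.

**Claim 4.1.** $|v_i|\le r$ for all $i$, and $|p_k|\le r^k$ for all $k\ge1$. If $\boldsymbol\xi\neq\boldsymbol0$, then $|u|<r$.

*Proof:* By definition, $|p_1|\le r$ and $v_i^2\le p_2\le r^2$. Hence $|p_k|\le r^{k-2}p_2\le r^k$ for $k\ge2$. If $|u|\ge r$, the numbers $u+v_i$ are all nonnegative or all nonpositive, so $A\boldsymbol\xi\ge\boldsymbol 0$ or $A\boldsymbol\xi\le\boldsymbol 0$. The bounded set $X$ contains no half-line, so $\boldsymbol\xi=\boldsymbol0$. $\square$

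**Proof of Lemma 3.1:** For $r|z|<1$, the logarithmic series gives

$$\prod_{i=1}^m\frac1{1+v_iz}=\exp\Bigl(\sum_{k\ge1}\frac{(-1)^kp_k}{k}z^k\Bigr)=1-p_1z+\sum_{k\ge2}g_kz^k,\tag{1}$$

where $g_2=(p_1^2+p_2)/2=r^2/2$. The exponential series has positive coefficients. Replacing each $(-1)^kp_k$ by $r^k$ therefore gives a series whose coefficients bound those of (1) in absolute value. That series is $\exp\bigl(\sum_{k\ge1}(rz)^k/k\bigr)=1/(1-rz)$, so

$$|g_k|\le r^k .$$

Let $r<1/2$. By Claim 4.1, $w+v_i\ge w-r\ge1-2r>0$. Hence $\boldsymbol x+\boldsymbol\xi\in\mathrm{Int}\,X$, and (1) applies at $z=1/w$:

$$\frac{F(\boldsymbol x+\boldsymbol\xi)}{F(\boldsymbol x)}=w\prod_{i=1}^m\frac1{1+v_i/w}=1+(u-p_1)+\sum_{k\ge2}\frac{g_k}{w^{k-1}}.\tag{2}$$

The last sum is at most

$$\sum_{k\ge2}\frac{r^k}{w^{k-1}}=\frac{r^2}{w-r}\le\frac{r^2}{1-2r}.\tag{3}$$

As $\boldsymbol\xi\to\boldsymbol0$, we have $w=1+O(r)$, so (2) equals $1+(u-p_1)+r^2/2+O(r^3)$. Here $u-p_1$ is a linear form in $\boldsymbol\xi$ and $r^2$ is a quadratic form. By uniqueness of the Taylor polynomial,

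$$\boldsymbol\eta^{\mathrm T}\boldsymbol\xi=u-p_1,\qquad\boldsymbol\xi^{\mathrm T}H\boldsymbol\xi=r^2=p_1^2+p_2\qquad\text{for all }\boldsymbol\xi\in\mathbf R^n.\tag{4}$$

Claim 4.1 gives $r>0$ for $\boldsymbol\xi\ne\boldsymbol0$. Thus $H$ is positive definite and $r=\|\boldsymbol\xi\|_H$, and (2) and (3) give the stated inequality. $\square$

**Proof of Lemma 3.2:** Take $\boldsymbol\xi=\boldsymbol x^*-\boldsymbol x$, where $\boldsymbol x^*$ is optimal. Then $u=-1$ and

$$v_i=\frac{\boldsymbol a_i^{\mathrm T}\boldsymbol x^*-b_i}{\boldsymbol a_i^{\mathrm T}\boldsymbol x-b_i}\ge0,$$

so $p_1\ge0$ and $p_2\le p_1^2$. By (4) and the Cauchy–Schwarz inequality,

$$\frac{\|\boldsymbol\xi\|_H}{\sqrt2}\le p_1<1+p_1=-\boldsymbol\eta^{\mathrm T}\boldsymbol\xi=\tilde{\boldsymbol\xi}^{\mathrm T}H\boldsymbol\xi\le\|\tilde{\boldsymbol\xi}\|_H\,\|\boldsymbol\xi\|_H.$$

Divide by $\|\boldsymbol\xi\|_H>0$. $\square$

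**Proof of Theorem 3.1:** We have $\|t\tilde{\boldsymbol\xi}\|_H=\sqrt2K\le1/4$. So Lemma 3.1 applies to $t\tilde{\boldsymbol\xi}$, and its last term is at most $4K^2$. By Lemma 3.2, its linear term is

$$t\boldsymbol\eta^{\mathrm T}\tilde{\boldsymbol\xi}=-t\|\tilde{\boldsymbol\xi}\|_H^2=-\sqrt2K\,\|\tilde{\boldsymbol\xi}\|_H<-K.\quad\square$$

**Proof of Corollary 3.1:** For $0<K\le1/8$, we have $K^2\le1/32$ and $4K^2\le K/2$, which gives the reduction factor.

The iteration count follows by the standard argument. By Cramer's rule, all slacks on the polytope $X$ are at most some $M=2^{O(L)}$, and every nonoptimal vertex has objective value at least some $\delta=2^{-O(L)}$. Since

$$(\boldsymbol c^{\mathrm T}\boldsymbol x^{(\nu)})^{m+1}\le M^mF(\boldsymbol x^{(\nu)})\le M^m e^{-\nu K/2}F(\boldsymbol x^{(0)}),$$

the objective falls below $\delta$ within $O(mL/K)$ iterations. To round, move inside the smallest face containing the current point, without increasing the objective, until a new constraint becomes tight. At most $n$ such moves reach a vertex. Its value is below $\delta$, so it is optimal. $\square$

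## References

[1] M. Iri and H. Imai: A Multiplicative Barrier Function Method for Linear Programming. *Algorithmica*, Vol.1 (1986), pp.455–482.

[2] S. Zhang and M. Shi: On Polynomial Property of Iri-Imai's New Algorithm for Linear Programming. Manuscript, 1988 (as cited in [3]).

[3] H. Imai: On the Polynomiality of the Time Complexity of the Multiplicative Penalty Function Method for Linear Programming. *IPSJ SIG Notes*, Algorithms 16-2, July 1990.

[4] M. Iri: A Proof of the Polynomiality of the Iri-Imai Method. *Journal of Complexity*, Vol.9 (1993), pp.269–290.

[5] D. den Hertog, C. Roos and T. Terlaky: Iri's Polynomiality Proof for the Iri-Imai Method Recast. Report No.74, Delft University of Technology, 1991.

[6] J. F. Sturm and S. Zhang: New Complexity Results for the Iri-Imai Method. *Annals of Operations Research*, Vol.62 (1996), pp.539–564.

[7] H. Imai: On the Convexity of the Multiplicative Version of Karmarkar's Potential Function. *Mathematical Programming*, Vol.40 (1988), pp.29–32.

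[8] D. A. Bayer and J. C. Lagarias: Karmarkar's Linear Programming Algorithm and Newton's Method. *Mathematical Programming*, Vol.50 (1991), pp.291–330.
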